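# AUDITING THE FROZEN-POLICY ASSUMPTION: A FINITE-SAMPLE SUBSAMPLING THEOREM FOR EVERY STATISTIC

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Finite-sample risk certificates usually assume that the policy was fixed before the certification data were seen. We show that this assumption can be replaced by a check on the training sample itself. Compute any real statistic on $B$ random subsamples of independent data, each omitting every observation with probability $1/K$, for an integer $K\ge2$. We prove that the range of the $B$ values covers a nonrandom number with probability at least $1-2[4/(\mathrm e(K-1)B)]^{1/(2K-2)}$, at every sample size and without regularity conditions. A version holds in every separable metric space.

Two consequences follow for i.i.d. data and arbitrary learners. If all refits agree, any procedure designed for frozen policies can be run on the whole sample, at an explicit additive cost in error probability. If they differ, the error of a cross-validated estimate of a bounded score is still a centered i.i.d. average plus a remainder with an observable bound. This gives a certificate for one trained policy that is valid for every learner. When the learned score concentrates in mean square at a polynomial rate and has nondegenerate variance, the certificate asymptotically matches the normal bound from $n$ fresh observations, while the policy is trained on $n-o(n)$ of the available $n$. Finally, every black-box audit of exact agreement on subsamples of this size needs exponentially many refits in $K$, and our exponent is asymptotically optimal within a factor of two.

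## 1 INTRODUCTION

A practitioner with one labeled data set must both learn a policy and show that it is safe. The usual solution divides the data between the two tasks. When certification fails, the practitioner can move observations into the test set, but only by taking them away from the learner. The relevant data budget therefore depends on whether an observation can be used twice.

Unchecked reuse is invalid. Suppose twenty policies have independent errors and each has risk exactly at the cap. Choosing the best-looking policy and testing it at level 5% on the same data gives a false certificate with probability $1-.95^{20}\approx64\%$. An informal stability check can miss the problem, because a few refits that omit a small enough fraction of the data will usually select the same winner. Yet reuse is harmless when the learner would have returned the same policy on almost any sample. The difficulty is to tell these cases apart with one data set.

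Anonymous (2026) determines the exact worst-case power for certifying the exposure-weighted risk of a frozen policy, and leaves joint training and certification outside its scope. Asymptotic theory for cross-validation permits reuse under stability assumptions (Bayle et al., 2020). However, black-box tests of stability have little power unless the available sample is many times larger than the training set (Kim & Barber, 2023). These results suggest a choice between splitting the data and trusting the learner.

We avoid that choice by certifying a different property. A test does not require the learner to behave well on other samples. It is enough that the output actually obtained is close to *some nonrandom object*, which need not be known. We show that agreement among sufficiently many overlapping subsamples establishes this property, even when each subsample contains almost all of the data.

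The paper makes three contributions:

- **A finite-sample subsampling theorem for every statistic.** For independent data, the range of a real statistic over random subsamples covers a nonrandom center with an explicit probability (Section 4). For example, 2,355 random half-samples give 95% coverage for every statistic, population, and sample size. With more refits and a dilation by $2K+1$, the result extends to separable metric spaces.
- **Certification on the training sample.** For i.i.d. data, exact agreement transfers every frozen-policy procedure, including the exact minimax test, with explicit losses. For bounded scores, approximate agreement transfers simultaneous confidence bounds (Section 5). Validity holds for all learners. The power statements require the learner to concentrate.
- **The computational price of the audit.** A black-box audit with error $\varepsilon$ whose refits omit at most $n/K$ points needs $\varepsilon^{-(1-o(1))(K-1)}$ refits, as $n\to\infty$ and then $\varepsilon\to0$. Ours uses $\varepsilon^{-(2+o(1))(K-1)}$ (Section 6).

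## 2 RELATED WORK

Learn-then-Test (Angelopoulos et al., 2025) certifies policies from a family fixed in advance. For one frozen bounded score, recent tests combine finite-sample validity with asymptotic efficiency (Ming et al., 2026; Zhu & Duchi, 2026), and also with optimal worst-case power (Orabona, 2027). We address the assumption they share. Reuse without further safeguards can fail badly, as Bian & Barber (2023) show for the training-conditional coverage of full conformal prediction and the jackknife+.

Hartigan (1969) obtains exact intervals from overlapping subsamples under symmetry. Subsampling theory covers general statistics with a limit law, using subsamples of vanishing relative size (Politis & Romano, 1994). The closest finite-sample method is the HulC (Kuchibhotla et al., 2024), which takes the range of a statistic over disjoint blocks. At error $\varepsilon$, it examines the learner on about $n/\log_2(2/\varepsilon)$ observations, where learning may not yet have occurred. Our subsamples overlap and have expected size $(1-1/K)n$.

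Differential privacy supplies related ideas. Propose-test-release checks the distance to instability (Dwork & Lei, 2009), and privacy wrappers evaluate an untrusted function on large subsets of the data (Linder et al., 2025). Private selection permits testing on the same data at a corrected level (Rogers et al., 2016). Our audit leaves the learner unchanged, and its number of refits does not depend on $n$.

The proof idea comes from non-interactive correlation distillation. Mossel et al. (2006) use reverse hypercontractivity to show that many noisy observers rarely agree on a balanced bit, and Mossel et al. (2013) extend the method to general product spaces. Under subsampling, unanimity on one answer can remain likely. We show that it cannot be likely on two answers, using a short square-root inequality whose simplest case is Buzano's inequality. The estimator in Section 5.2 is the classical difference estimator, also used in prediction-powered inference (Angelopoulos et al., 2023). Its observable remainder bound is our addition.

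## 3 RISK WITHOUT A FRESH SAMPLE

We first express safety as a bounded mean and then define the refits used by the audit. An observation $x$ includes its label. A policy $\pi$ has normalized exposure $e_\pi(x)\in[0,1]$ and unit loss $L_\pi(x)\in[0,1]$. For a risk cap $\alpha\in(0,1)$, define its score and value by

$$Y_\pi=1-\alpha+e_\pi(\alpha-L_\pi)\in[0,1],\qquad V(\pi)=PY_\pi, \tag{1}$$

where $Pf$ denotes a population mean. Then $V(\pi)>1-\alpha$ exactly when $Pe_\pi>0$ and the exposure-weighted risk $P(e_\pi L_\pi)/Pe_\pi$ is below $\alpha$. Any other score in $[0,1]$ can replace (1).

**Assumption 1** (One sample and an arbitrary learner). *The observations $X=(X_1,\dots,X_n)$ are i.i.d. from $P$. The learner $A$ is a measurable function of a finite list of observations and an independent seed. Scores are jointly measurable in the learner's output and the observation.*

Fix integers $K\ge2$ and $B\ge1$. A *subsample* $S\subseteq\{1,\dots,n\}$ contains each index independently with probability $1-1/K$, independently of $X$. A *statistic* is any measurable function $g(S,X_S,\xi)$, where $\xi$ is an independent seed. Its *refits* $g_1,\dots,g_B$ share the data and use independent copies of $(S,\xi)$. Put

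$$\eta=\eta_{K,B}=\left(\frac{4}{\mathrm e\,(K-1)B}\right)^{1/(2K-2)}. \tag{2}$$

We take $B$ large enough that $\eta<1/2$.

## 4 A NONRANDOM CENTER FOR EVERY STATISTIC

Refits share most of their observations, so they can all be wrong in the same direction. The main theorem limits how often this happens, relative to a suitable center.

**Theorem 1** (Coverage of the subsample range). *Let $X_1,\dots,X_n$ be independent, and let $g$ be any real statistic. For every $t\in\mathbb R$,*

$$\Pr\{\min_b g_b>t\}\cdot\Pr\{\max_b g_b\le t\}\le\eta^2. \tag{3}$$

*Consequently, the nonrandom number $\theta=\inf\{t:\Pr(\min_b g_b>t)\le\eta\}$ satisfies*

$$\Pr\{\min_b g_b\le\theta\le\max_b g_b\}\ge1-2\eta. \tag{4}$$

The center depends on $g$, the data law, $n$, $K$, and $B$. It need not be the mean or median of $g$. This freedom reconciles the theorem with the impossibility results. A rare observation absent from the sample may change the learner's behavior completely, and no deletion will reveal it. Theorem 1 does not exclude such behavior. It says that samples on which the refits agree must nearly all agree on a common answer.

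The key step is that two events of substantial probability cannot be told apart almost perfectly from a subsample.

**Lemma 2** (Overlap after subsampling). *For independent observations and bounded measurable $F,G\ge0$,*

$$\mathbb E\sqrt{\mathbb E[F(X)^K\mid S,X_S]\;\mathbb E[G(X)^K\mid S,X_S]}\ \ge\ \big(\mathbb EF(X)\,\mathbb EG(X)\big)^{K/2}. \tag{5}$$

If both events in (3) were likely, comparing one further refit with $t$ would distinguish them too accurately for (5) to hold. Appendix A gives both proofs.

The range is short when the statistic is well behaved. If $g-\mathbb Eg$ is sub-Gaussian with variance proxy $s^2$, the usual maximal inequality bounds the expected range by $2s\sqrt{2\log B}=O(s\sqrt{K\log(1/\eta)})$. For half-samples, the error in (4) is at most $2.43B^{-1/2}$, and the exponent cannot be improved beyond $1/(\mathrm e\log2)\approx.531$ (Appendix A.3). The theorem also covers the Poisson bootstrap with $K=3$. Its weights vanish with probability $1/\mathrm e>1/3$, so they can be generated from a subsample and a seed.

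### 4.1 Outputs in a metric space

A learner may return a function, a tree, or a clustering. The next result needs only a distance between such outputs, and its bound involves no dimension.

**Theorem 3** (A center in any metric). *Let the observations be independent, and let $g$ take values in a separable metric space with distance $d$. Fix $\varepsilon\in(0,1/4)$, put $q=(\varepsilon^{K+2}/2)^{K-1}/(4K)$, and let $B\ge1+q^{-1}\log(1/\varepsilon)$. There is a nonrandom point $c$ such that*

$$\Pr\Big\{\min_b d(g_b,c)\le(2K+1)\max_b d(g_1,g_b)\Big\}\ge1-4\varepsilon. \tag{6}$$

The proof joins two independent samples by $K$ block replacements to find a ball with positive mass. Lemma 2 then shows that nearly every sample has a refit in this ball.

A dilation of order $K$ is necessary. Let $g$ be the data vector with omitted entries blanked, under Hamming distance and an atomless law. For fixed $K,B$ and large $n$, refits are about $2n(1-1/K)/K$ apart, while each is at distance at least about $n(1-1/K)$ from any fixed vector.

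## 5 CERTIFICATION ON THE TRAINING SAMPLE

A nonrandom center plays the role of a frozen policy. We first treat learners whose refits coincide, as can happen in model selection, and then learners whose refits are only close.

### 5.1 Exact agreement transfers every procedure

A *design* $h$ collects everything normally fixed before certification, such as the candidate policies and their testing order. Designs lie in a standard Borel space. Let $\Psi(h,X)$ be a possibly randomized procedure whose error event has probability at most $\delta$ for every fixed $h$. The event may be any measurable failure, including the return of at least one unsafe candidate.

Suppose $2\eta<\delta$. The *audited procedure* computes $B$ refits of the design. If they all equal $\widehat h$, it returns $\Psi(\widehat h,X)$ with probability $1-2\eta/\delta$, using an independent coin. In all other cases it abstains.

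**Theorem 4** (Reuse after exact agreement). *Under Assumption 1, the audited procedure errs with probability at most $\delta$. If one refit equals a fixed design $h^\circ$ with probability at least $1-\kappa$, then its output equals $\Psi(h^\circ,X)$ with probability at least $1-B\kappa-2\eta/\delta$.*

The number of candidates and the form of $\Psi$ do not enter the bound. In particular, let $\mathcal V_n(\mu,r)$ be the exact minimax power of Anonymous (2026, Theorem 2) for a frozen policy with mean exposure $\mu$ and risk $r<\alpha$. If $h^\circ$ is such a policy, auditing the optimal test keeps its guarantee on its null class and gives power at least

$$\mathcal V_n(\mu,r)-B\kappa-2\eta/\delta. \tag{7}$$

This changes how the two data requirements combine. Suppose the learner finds $h^\circ$ with probability at least $1-\kappa_0$ from any i.i.d. sample of size at least $m$. Suppose also that $\Psi$ has power at least $1-\beta$ on $h^\circ$ at every size $n\ge n_\Psi$. Splitting uses $m+n_\Psi$ observations. By Hoeffding's inequality for $|S|$, the audited procedure has power at least $1-\beta-2B\kappa_0-2\eta/\delta$ once

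$$n\ge n_\Psi\quad\text{and}\quad(1-1/K)n\ge m+\sqrt{n\log(1/\kappa_0)/2}. \tag{8}$$

For large $K$ and $m$, this is close to the maximum of the two budgets. The saving requires a reliable learner, with $\kappa_0$ well below $1/B$.

### 5.2 An observable remainder for cross-validation

Most learners change slightly when an observation is removed. We therefore apply Theorem 1 separately to the score at each test point. Let the learner return $M$ policies. Write $P_n$ for an average over all indices and $P_T$ for an average over a set $T$.

1. Compute $2KB$ refits. For each $i$, take the first $B$ that omit $i$. Let $m_{ij}$ and $w_{ij}$ be the midpoint and half-width of the range of their $j$th scores at $X_i$. If fewer than $B$ refits omit $i$, set $m_{ij}=w_{ij}=1/2$.
2. Compute one further refit, with policies $\widehat\pi_1,\dots,\widehat\pi_M$ and omitted set $T$ of size $k$. These are the policies to be certified.

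For $\gamma\in(0,1)$, define

$$\widehat V_j=P_nm_j+P_T(Y_{\widehat\pi_j}-m_j),\qquad s_j^2=P_T(Y_{\widehat\pi_j}-m_j)^2, \tag{9}$$

$$\rho_j^2=P_nw_j^2+\frac{4M\eta}{\gamma},\qquad \lambda=\sqrt{\frac{2\log(12M/\gamma)}{k}},\qquad \tau_j=\lambda(s_j+2\rho_j+3\lambda). \tag{10}$$

If $k=0$, set $\widehat V_j=P_nm_j$ and $\tau_j=\infty$. All these quantities are computed from the sample.

**Theorem 5** (Certified linear expansion). *Under Assumption 1, there are nonrandom measurable functions $y_1,\dots,y_M$ with values in $[0,1]$ such that, with probability at least $1-\gamma$, for every $j$,*

$$P_n(m_j-y_j)^2\le\rho_j^2,\qquad \big|\widehat V_j-V(\widehat\pi_j)-(P_n-P)y_j\big|\le\tau_j. \tag{11}$$

Cross-validation theory usually derives such an expansion from a stability assumption. Here it holds for every learner, and instability appears as a large observed $\tau_j$. The rows $(y_j(X_i))_{j\le M}$ are exactly i.i.d., so frozen-policy bounds apply to them.

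**Corollary 6** (Transfer of simultaneous bounds). *Let $u_1,\dots,u_M$ be functions of an $n\times M$ score matrix. Suppose that, for all fixed $[0,1]$-valued scores, the probability that $(P_n-P)y_j\ge u_j$ for some $j$ is at most $\delta$. Let $\bar u_j$ be a measurable upper bound for $u_j(z)$ over all $z\in[0,1]^{n\times M}$ with $P_n(z_l-m_l)^2\le\rho_l^2$ for every $l$. Under Assumption 1,*

$$\Pr\{\exists j:V(\widehat\pi_j)\le\widehat V_j-\tau_j-\bar u_j\}\le\delta+\gamma. \tag{12}$$

### 5.3 The power of a fresh sample

We now show that these corrections can vanish at first order. Take $M=1$ and drop its subscript. Let $\Phi$ be the standard normal distribution function, $z_\delta=\Phi^{-1}(1-\delta)$, and $\widehat\sigma^2=P_n(m-P_nm)^2$. For $n\ge2$ and $0<3\gamma<\delta\le1/2$, put

$$\bar\sigma=\sqrt{\frac n{n-1}}\left(\widehat\sigma+\rho+\sqrt{\frac{2\log(1/\gamma)}n}\right),\qquad \underline V=\widehat V-\tau-\frac{z_{\delta-3\gamma}\bar\sigma}{\sqrt n}-\frac1{n\gamma^2}. \tag{13}$$

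We certify $\widehat\pi$ when $\underline V\ge1-\alpha$.

**Theorem 7** (Finite-sample validity and full-sample efficiency). *Under Assumption 1, $\Pr\{V(\widehat\pi)\le\underline V\}\le\delta$.*

*Now fix $\delta$ and let the learner and population vary with $n$. Let $y_n^\circ$ be nonrandom $[0,1]$-valued scores whose variances $\sigma_n^2$ are bounded away from zero. For a subsample $S$ of $\{1,\dots,n-1\}$, put*

$$\Delta_n=\mathbb E\big(Y_{A(X_S)}(X_n)-y_n^\circ(X_n)\big)^2.$$

*Suppose $\gamma\to0$, $n\gamma^4\to\infty$, and*

$$K\log(1/\gamma)\,\big(B\Delta_n+\eta/\gamma+n^{-1/2}\big)\to0. \tag{14}$$

*Then $\sqrt n\,\{V(\widehat\pi)-\underline V\}/\sigma_n\Rightarrow N(z_\delta,1)$.*

This is the limit law of the normal confidence bound for a frozen policy with $n$ fresh observations. One tuning covers every polynomial rate $\Delta_n=O(n^{-a})$, $a>0$:

$$K=1+\lceil(\log n)^{1/4}\rceil,\qquad B=\lceil\exp\sqrt{\log n}\rceil,\qquad\gamma=\delta/(4\log n).$$

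Indeed, $B=n^{o(1)}$, and $\eta$ decays faster than every power of $\log n$. The policy is then trained on $n-o_P(n)$ observations. The condition concerns only training sizes near $n$, so the learner may be useless on half of the data.

To compare with the frozen benchmark, fix $\mu$ and $\alpha$. Let $y_n^\circ$ be the score of a policy with mean exposure $\mu$ and risk $r_n$, where $\sqrt{n\mu}\,(\alpha-r_n)/\sqrt{\alpha(1-\alpha)}\to c>0$. Suppose the conditions of Theorem 7 hold and $V(\widehat\pi)\ge Py_n^\circ-o_P(n^{-1/2})$. Appendix B.3 shows that

$$\liminf_n\Pr(\text{certify})\ge\Phi(c-z_\delta)=\lim_n\mathcal V_n(\mu,r_n). \tag{15}$$

## 6 HOW MANY REFITS ARE NECESSARY?

The audit exchanges fresh observations for computation. We next show that the exchange rate is nearly the best available to a black-box audit.

A *$(k,B)$-audit* sees the data and adaptively queries the learner on at most $B$ subsets, each omitting at most $k\ge1$ observations. It has no other access to the learner. It then abstains or announces a design. Call it *$\varepsilon$-sound* if, for every learner and population, there is a nonrandom design such that any other is announced with total probability at most $\varepsilon$. Call it *complete* if it announces the output of every constant learner with probability at least $1/2$, under every population.

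**Theorem 8** (Necessary deletions and refits). *Let $\zeta_1,\dots,\zeta_n$ be independent uniform signs, and let $t>0$ satisfy $\Pr(\sum_i\zeta_i\ge t)\ge4\varepsilon>0$. Every complete, $\varepsilon$-sound $(k,B)$-audit has*

$$k\ge t,\qquad B\ge2\varepsilon\exp\{t^2/(2k)\}. \tag{16}$$

For $\varepsilon<1/8$ and large $n$, one can take $t=(z_{4\varepsilon}-o(1))\sqrt n$. Thus no amount of computation suffices with $o(\sqrt n)$ deletions, which rules out leave-one-out audits. With $k=(1+o(1))n/K$, letting $n\to\infty$ and then $\varepsilon\to0$ gives

$$\log B\ge(1-o(1))(K-1)\log(1/\varepsilon).$$

The unanimity check of Section 5.1 is $2\eta$-sound (Appendix B.1), and its subsamples omit $(1+o_P(1))n/K$ points. By (2), it needs $\log B=(2+o(1))(K-1)\log(1/\varepsilon)$.

## 7 DISCUSSION AND CONCLUSION

Agreement across subsamples is often read as informal evidence that a result is not an accident of the sample. Theorems 1 and 3 give that reading a finite-sample meaning for every statistic. For risk certification, they replace the assumption of a frozen policy with a measurement. The frozen-policy benchmark then remains asymptotically attainable by sufficiently concentrated learners that train on almost all of the certification data.

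The conclusions have limits. The center is not a prescribed parameter, so Theorem 1 says nothing about bias. Without exact agreement, we transfer simultaneous confidence bounds but not stepwise procedures such as fixed-sequence testing. The number of refits grows quickly with $K$, and the constants in (13) are conservative. Theorem 7 is an attainability result, and we have not evaluated it empirically. Theorem 8 concerns audits of nonrandomness and does not exclude cheaper methods tailored to one test. The factor of two between the exponents remains open.

## A SUBSAMPLE COVERAGE: PROOFS

This section uses only independence of the observations. We prove the overlap inequality and then derive both coverage theorems from it.

### A.1 The overlap inequality

*Proof of Lemma 2.* Put $p=2/K$ and write $\|u\|_p=(\mathbb Eu^p)^{1/p}$.

We begin with a scalar inequality. Let $W$ be the average of $K$ independent uniform signs. Since $|W|\le1$, we have $\mathbb EW^{2j}\le\mathbb EW^2=1/K$ for $j\ge1$. The odd moments vanish, so

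$$\cosh(s/K)^K=\mathbb E\,\mathrm e^{sW}\le1+\frac{\cosh s-1}{K}.$$

For numbers $u,v>0$, take $s=\log(u/v)$ and multiply by $uv$. This gives

$$\left(\frac{u^p+v^p}2\right)^K\le\Big(1-\frac1K\Big)uv+\frac{u^2+v^2}{2K}, \tag{17}$$

which extends to $u,v\ge0$ by continuity.

Next let $u,v\ge0$ be bounded functions of one observation, with $\|u\|_2=\|v\|_2=1$. The arithmetic–geometric mean inequality and Jensen's inequality give

$$\|u\|_p\|v\|_p=(\mathbb Eu^p\,\mathbb Ev^p)^{K/2}\le\Big(\mathbb E\frac{u^p+v^p}2\Big)^K\le\mathbb E\Big(\frac{u^p+v^p}2\Big)^K.$$

Applying (17) and then rescaling $u$ and $v$ separately, we obtain, for all bounded $u,v\ge0$,

$$\|u\|_p\|v\|_p\le\Big(1-\frac1K\Big)\mathbb E[uv]+\frac1K\|u\|_2\|v\|_2. \tag{18}$$

For $K=2$, this is Buzano's inequality.

For a function $u$ of $n$ observations and a fixed index set $I$, put $R_Iu=(\mathbb E[u^2\mid X_I])^{1/2}$. We show by induction on $n$ that

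$$\mathbb E[R_Su\,R_Sv]\ge\|u\|_p\|v\|_p. \tag{19}$$

The case $n=0$ is an identity. Condition on $I=S\setminus\{n\}$ and $X_I$, and regard $\tilde u=R_{I\cup\{n\}}u$ as a function of $x_n$. Define $\tilde v$ likewise. We have $R_Su=\tilde u(X_n)$ when $n\in S$, and $R_Su=\|\tilde u\|_2$ otherwise. By (18), the conditional expectation of $R_Su\,R_Sv$ is at least $\|\tilde u\|_p\|\tilde v\|_p$.

Let $\mathbb E_n$ integrate $x_n$, and let $\mathbb E'$ integrate the coordinates outside $I\cup\{n\}$. Put $\bar u=(\mathbb E_nu^p)^{1/p}$. Since $pK=2$, Minkowski's integral inequality in $L^K$ gives

$$\|\tilde u\|_p^p=\mathbb E_n\big[(\mathbb E'(u^p)^K)^{1/K}\big]\ge\big(\mathbb E'(\mathbb E_nu^p)^K\big)^{1/K}=(R_I\bar u)^p.$$

The left side of (19) is therefore at least $\mathbb E[R_I\bar u\,R_I\bar v]$. By induction, this is at least $\|\bar u\|_p\|\bar v\|_p=\|u\|_p\|v\|_p$. Taking $u=F^{K/2}$ and $v=G^{K/2}$ proves (5). □

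Let $E$ be an event determined by $(S,X_S,\xi)$, and put $f=\Pr(E\mid X)$. Since the seed is independent,

$$\mathbb E\big[\mathbf 1_E\,\mathbb E[F^K\mid S,X_S]\big]=\mathbb E[F^Kf].$$

Split the expectation in (5) over $E$ and its complement, and apply Cauchy–Schwarz to each part. The result is

$$(\mathbb EF\,\mathbb EG)^{K/2}\le\sqrt{\mathbb E[F^Kf]\,\mathbb E[G^Kf]}+\sqrt{\mathbb E[F^K(1-f)]\,\mathbb E[G^K(1-f)]}. \tag{20}$$

### A.2 Real statistics

*Proof of Theorem 1.* Take $E=\{g>t\}$, $F=f^B$, and $G=(1-f)^B$. The refits are conditionally i.i.d. given $X$, so $a=\mathbb EF$ and $b=\mathbb EG$ are the two probabilities in (3).

Put $N=(K-1)B$. For $x\in[0,1]$, we have $x(1-x)^N\le x\mathrm e^{-Nx}\le1/(\mathrm eN)$. Hence

$$\mathbb E[G^Kf]\le\frac b{\mathrm eN},\qquad\mathbb E[F^K(1-f)]\le\frac a{\mathrm eN}.$$

Also $\mathbb E[F^Kf]\le a$ and $\mathbb E[G^K(1-f)]\le b$. Equation (20) yields $(ab)^{K/2}\le2\sqrt{ab/(\mathrm eN)}$. Thus $(ab)^{K-1}\le4/(\mathrm eN)$, which is (3).

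The function $t\mapsto\Pr(\min_bg_b>t)$ is right-continuous and decreases from one to zero. Therefore $\theta$ is finite and $\Pr(\min_bg_b>\theta)\le\eta$. For $t<\theta$, the first factor in (3) exceeds $\eta$, so $\Pr(\max_bg_b\le t)\le\eta$. Letting $t\uparrow\theta$ gives $\Pr(\max_bg_b<\theta)\le\eta$. A union bound proves (4). □

### A.3 The exponent for half-samples

Take $K=2$ and $B=2^{m-1}$. Mark each observation independently with probability $m/(\mathrm en)$, and let $g$ indicate whether the subsample contains a mark. As $n\to\infty$, the number of marks converges to a Poisson variable with mean $m/\mathrm e$.

In this limit, all refits equal zero with probability at least $\mathrm e^{-m/\mathrm e}$. There are exactly $m$ marks with probability at least $\mathrm e^{-m/\mathrm e}/(\mathrm e\sqrt m)$, because $m!\le\mathrm e\sqrt m\,(m/\mathrm e)^m$. Given $m$ marks, all refits equal one with probability at least $1-B2^{-m}=1/2$. Any proposed center is missed on at least one of these two events. Its error probability is therefore at least $B^{-1/(\mathrm e\log2)-o(1)}$.

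### A.4 Metric-valued statistics

*Proof of Theorem 3.* Let $\nu_x$ be the law of $g$ given $X=x$, and define

$$R(x,h)=\min\{r\ge0:\nu_x(d(h,\cdot)>r)\le q\}.$$

Choose $r_0$ with $\Pr\{R(X,g_1)<r_0\}\le\varepsilon\le\Pr\{R(X,g_1)\le r_0\}$. Put $\varphi(x)=\nu_x\{h:R(x,h)\le r_0\}$ and $\bar\varphi=\mathbb E\varphi(X)\ge\varepsilon$.

*A path between independent samples.* Let $X'$ be an independent copy of $X$, and give each index an independent uniform color in $\{1,\dots,K\}$. For $0\le j\le K$, let $X^j$ use $X'$ on colors at most $j$ and $X$ elsewhere. Each $X^j$ has the law of $X$ and is independent of the colors. The set $S_j$ of indices whose color is not $j$ is a subsample, and $X^{j-1}$ and $X^j$ agree on it. We claim that

$$\mathbb E\prod_{j=0}^K\varphi(X^j)\ge\bar\varphi^{K+1}. \tag{21}$$

Condition on the colors and put $\psi_j=\mathbb E[\varphi(X^j)\mid X^j_{S_j}]$. Let $\widetilde{\mathbb E}$ denote expectation under the density

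$$\frac{\varphi(X^0)}{\bar\varphi}\prod_{j=1}^K\frac{\varphi(X^j)}{\psi_j},\qquad 0/0=0.$$

Under this law, $X^0$ has density $\varphi/\bar\varphi$, and each step redraws one color from the corresponding conditional law. Every $X^j$ therefore has density $\varphi/\bar\varphi$. Convexity of $x\log x$ gives $\widetilde{\mathbb E}\log\psi_j=\mathbb E[\psi_j\log\psi_j]/\bar\varphi\ge\log\bar\varphi$. The left side of (21), given the colors, equals $\bar\varphi\,\widetilde{\mathbb E}\prod_j\psi_j$. Jensen's inequality proves the claim.

*A ball with positive mass.* Draw $H_j\sim\nu_{X^j}$, conditionally independently, and let $J_j=g(S_j,X^j_{S_j},\xi_j)$ with fresh seeds. By (21), all inequalities $R(X^j,H_j)\le r_0$ hold together with probability at least $\varepsilon^{K+1}$.

For $l\in\{j-1,j\}$, the law of $J_j$ given $(X^l,H_l)$ is $\nu_{X^l}$. Hence

$$\Pr\{R(X^l,H_l)\le r_0,\ d(H_l,J_j)>r_0\}\le q.$$

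There are $2K$ such pairs, and $2Kq\le\varepsilon^{K+1}/2$. The triangle inequality gives

$$\Pr\{R(X,H_0)\le r_0,\ d(H_0,H_K)\le2Kr_0\}\ge\varepsilon^{K+1}/2.$$

Since $H_K$ is independent of $(X,H_0)$, the same bound holds with $H_K$ replaced by some fixed $c$. Put $f(x)=\nu_x\{d(c,\cdot)\le(2K+1)r_0\}$. It follows that $a=\Pr\{f(X)\ge1-q\}\ge\varepsilon^{K+1}/2$.

*Coverage.* Let $b=\Pr\{f(X)\le q\}$. Apply (20) with $F=\mathbf 1\{f\ge1-q\}$ and $G=\mathbf 1\{f\le q\}$. It gives $(ab)^{K-1}\le4q$, so $b\le\varepsilon$. The probability that no refit lies within $(2K+1)r_0$ of $c$ is thus at most $\varepsilon+(1-q)^B\le2\varepsilon$.

Finally, $R(x,h)\ge r_0$ implies $\nu_x(d(h,\cdot)\ge r_0)\ge q$. Hence

$$\Pr\{\max_bd(g_1,g_b)<r_0\}\le\varepsilon+(1-q)^{B-1}\le2\varepsilon.$$

Outside these two failure events, the event in (6) holds. □

## B DATA REUSE: VALIDITY AND POWER

We now apply Theorem 1 to designs and to pointwise scores. Assumption 1 holds throughout.

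### B.1 Exact agreement

*Proof of Theorem 4.* Choose a Borel injection $\iota$ of the design space into $\mathbb R$, and apply Theorem 1 to $\iota(A(X_S))$. Let $h^\star=\iota^{-1}(\theta)$ if this design exists, and choose $h^\star$ arbitrarily otherwise. If the refits agree on a design other than $h^\star$, their range misses $\theta$. This has probability at most $2\eta$.

Any other error requires $\Psi(h^\star,X)$ to err and the independent coin to permit a return. Since $h^\star$ is nonrandom, this has probability at most $\delta(1-2\eta/\delta)$. The two bounds sum to $\delta$. The second assertion is a union bound over the $B$ refits and the coin. □

### B.2 The linear expansion

We use Bernstein's inequality in the following form (Boucheron et al., 2013, Section 2.8). Suppose $\operatorname{Var}W\le v$ and $|W-\mathbb EW|\le b$, and put $\lambda=\sqrt{2\ell/k}$. The mean of $k$ independent copies deviates from $\mathbb EW$ in a specified direction by more than

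$$\lambda\sqrt v+b\lambda^2/6 \tag{22}$$

with probability at most $\mathrm e^{-\ell}$. The bound also holds for sampling without replacement from a finite population, whose exponential moments are no larger (Hoeffding, 1963, Theorem 4).

*Proof of Theorem 5.* For each $x$, apply Theorem 1 to the $j$th learned score at $x$, computed from subsamples of $n-1$ observations. Let $y_j(x)$ be the center. It is a quantile of a jointly measurable $[0,1]$-valued variable, so $y_j$ is measurable and takes values in $[0,1]$.

Condition on $X_i$ and on which refits omit $i$. If at least $B$ do, the first $B$ are refits of the other $n-1$ observations. Otherwise the recorded range is $[0,1]$. In both cases,

$$\Pr\{|m_{ij}-y_j(X_i)|>w_{ij}\}\le2\eta.$$

By Markov's inequality, the fraction of such indices exceeds $4M\eta/\gamma$ with probability at most $\gamma/(2M)$. Each contributes at most one to the squared error. Thus the first inequality in (11) holds for all $j$ with probability at least $1-\gamma/2$.

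Fix $j$, drop its subscript, and suppose $k\ge1$. Put $D=Y_{\widehat\pi}-y$ and $E_i=m_i-y(X_i)$. Expanding (9) gives

$$\widehat V-V(\widehat\pi)=(P_n-P)y+(P_n-P_T)E+(P_T-P)D. \tag{23}$$

Take $\ell=\log(12M/\gamma)$. Given the data, the first $2KB$ refits, and $k$, the set $T$ is a uniform subset of size $k$. Three applications of (22) give

$$|(P_n-P_T)E|\le\lambda\sqrt{P_nE^2}+\lambda^2/3,\qquad P_TE^2\le P_nE^2+\lambda\sqrt{P_nE^2}+\lambda^2/6. \tag{24}$$

Given $T$, the observations outside $T$, and the final seed, the function $D$ is fixed and the observations in $T$ are i.i.d. This step uses the nonrandomness of $y$. Three further applications give

$$|(P_T-P)D|\le\lambda\sqrt{PD^2}+\lambda^2/3,\qquad PD^2\le P_TD^2+\lambda\sqrt{PD^2}+\lambda^2/6. \tag{25}$$

Over all $j$, these inequalities fail with probability at most $6M\mathrm e^{-\ell}=\gamma/2$.

When they hold and $P_nE^2\le\rho^2$, equation (24) gives $\sqrt{P_TE^2}\le\rho+\lambda/2$. The triangle inequality then gives $\sqrt{P_TD^2}\le s+\rho+\lambda/2$. Solving the quadratic in (25),

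$$\sqrt{PD^2}\le\lambda/2+\sqrt{P_TD^2+5\lambda^2/12}\le s+\rho+2\lambda.$$

The two remainders in (23) therefore total at most $\lambda(s+2\rho)+\tfrac83\lambda^2\le\tau$ in absolute value. □

*Proof of Corollary 6.* On the event (11), the matrix $(y_j(X_i))$ belongs to the set defining $\bar u_j$. Its rows are i.i.d. Outside a further event of probability $\delta$, we thus have $\widehat V_j-V(\widehat\pi_j)-\tau_j\le(P_n-P)y_j<\bar u_j$ for every $j$. □

### B.3 The normal certificate

*Proof of Theorem 7.* Let $y$ be the function from Theorem 5, with variance $\sigma^2$, and let $v_n$ be its unbiased sample variance. Maurer & Pontil (2009, Theorem 10) show that

$$\sigma\le\sqrt{v_n}+\sqrt{2\log(1/\gamma)/(n-1)}$$

with probability at least $1-\gamma$. On (11), the triangle inequality gives $\sqrt{v_n}\le\sqrt{n/(n-1)}\,(\widehat\sigma+\rho)$. Hence (11) and $\sigma\le\bar\sigma$ hold together with probability at least $1-2\gamma$.

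It remains, for validity, to check that

$$\Pr\Big\{(P_n-P)y\ge\frac{z_{\delta-3\gamma}\sigma}{\sqrt n}+\frac1{n\gamma^2}\Big\}\le\delta-2\gamma. \tag{26}$$

The Berry–Esseen constant for i.i.d. summands is below $1/2$ (Shevtsova, 2011), and $P|y-Py|^3\le\sigma^2$. If $\sigma\sqrt n\ge1/(2\gamma)$, the normal approximation error is therefore at most $\gamma$, which gives (26). Otherwise, Chebyshev's inequality bounds the probability by $n\sigma^2\gamma^4\le\gamma^2/4\le\delta-2\gamma$. Outside all the failure events, $V(\widehat\pi)>\underline V$.

For the limit, write $y^\circ=y_n^\circ$ and $a_n^2=B\Delta_n+\eta/\gamma$. A Chernoff bound shows that an index is omitted from fewer than $B$ of the $2KB$ refits with probability at most $\mathrm e^{-B/4}$. This is at most $2\eta$, since (2) gives $\eta\ge\mathrm e^{-1/(2\mathrm e)}B^{-1/2}$. For every other index, both $w_i$ and $|m_i-y^\circ(X_i)|$ are bounded by the largest of $B$ deviations, each with second moment $\Delta_n$. Consequently,

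$$\mathbb EP_nw^2\le B\Delta_n+2\eta,\qquad\mathbb EP_n(m-y^\circ)^2\le B\Delta_n+2\eta.$$

Condition (14) implies $n/K\to\infty$, so $kK/n\to1$ in probability. Given $i\in T$, the final training set is a subsample of the other $n-1$ observations. Therefore

$$\mathbb E\big[k\,P(Y_{\widehat\pi}-y^\circ)^2\big]=\mathbb E\sum_{i\in T}(Y_{\widehat\pi}-y^\circ)^2(X_i)=n\Delta_n/K.$$

Since $T$ is independent of $(X,m)$, we also have $\mathbb E\sum_{i\in T}(m_i-y^\circ(X_i))^2\le(n/K)(B\Delta_n+2\eta)$. It follows that $s$, $\rho$, and $\sqrt{P(Y_{\widehat\pi}-y^\circ)^2}$ are $O_P(a_n)$. By (14),

$$\sqrt n\,\tau=O_P\Big(a_n\sqrt{K\log(1/\gamma)}+\frac{K\log(1/\gamma)}{\sqrt n}\Big)=o_P(1),\qquad\bar\sigma-\sigma_n=o_P(1).$$

Identity (23) also holds with $y^\circ$ in place of $y$. Under their respective conditionings, its two remainders have mean zero and variances at most $P_n(m-y^\circ)^2/k$ and $P(Y_{\widehat\pi}-y^\circ)^2/k$. Both variances are $o_P(1/n)$. Using $\gamma\to0$ and $n\gamma^4\to\infty$, we obtain

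$$\frac{\sqrt n\,\{V(\widehat\pi)-\underline V\}}{\sigma_n}=z_\delta-\frac{\sqrt n\,(P_n-P)y^\circ}{\sigma_n}+o_P(1).$$

The Lindeberg central limit theorem completes the proof. □

To obtain (15), note that $Py_n^\circ-(1-\alpha)=\mu(\alpha-r_n)$. Since $e^2\le e$ and $(\alpha-L)^2$ is convex in $L$,

$$\sigma_n^2\le\mu\{(1-r_n)\alpha^2+r_n(1-\alpha)^2\}\to\mu\alpha(1-\alpha).$$

Theorem 7 now gives the inequality in (15).

By Anonymous (2026, Theorem 2), $\mathcal V_n(\mu,r_n)$ is the level-$\delta$ Neyman–Pearson power for $n$ draws from the three-point law $(1-\mu,\mu(1-r),\mu r)$, testing $r=\alpha$ against $r=r_n$. This smooth family has Fisher information $\mu/[\alpha(1-\alpha)]$ at $\alpha$. Its log likelihood ratio converges to $N(-c^2/2,c^2)$ under the null and to $N(c^2/2,c^2)$ under the alternative. The limiting power is therefore $\Phi(c-z_\delta)$.

## C THE LOWER BOUND FOR AUDITS

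The hard learner takes a majority vote over hidden signs. Its output is random, but an audit with few queries often cannot distinguish it from a constant.

*Proof of Theorem 8.* Put $\omega=\max_{j\le k}\Pr(\zeta_1+\dots+\zeta_j\ge t)$. Then $\omega=0$ if $k<t$, and $\omega\le\exp\{-t^2/(2k)\}$ by Hoeffding's inequality. It suffices to prove $B\omega\ge2\varepsilon$. Suppose instead that $B\omega<2\varepsilon$.

Let $P$ be uniform on $\{1,\dots,N\}$, and draw $\chi$ uniformly from $\{-1,1\}^N$. The learner $A_\chi$ returns $+$ when $\sum_{i\in S}\chi(X_i)\ge0$ and $-$ otherwise. Let $p_\pm(\chi)$ be the probability that the audit announces $\pm$ for this learner.

Run the audit on the constant learner $+$. With probability at least $1/2-n^2/N$, it announces $+$ and the observations are distinct. Condition on such a run. Its queries do not depend on $\chi$, and the values $\chi(X_i)$ are independent uniform signs. With conditional probability at least $4\varepsilon-B\omega$, their total is at least $t$ while their sum over each omitted set is below $t$. In that case $A_\chi$ answers $+$ to every query, so the audit follows the same run. Reversing the signs treats the constant learner $-$. Hence

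$$\liminf_{N\to\infty}\mathbb E\,p_\pm(\chi)\ge\frac{4\varepsilon-B\omega}2>\varepsilon.$$

A run depends on $\chi$ only through its values at the sampled points. Two independent samples intersect with probability at most $n^2/N$, so $\operatorname{Var}p_\pm(\chi)\le n^2/N$. For large $N$, Chebyshev's inequality yields a fixed $\chi$ with both $p_+(\chi)>\varepsilon$ and $p_-(\chi)>\varepsilon$. Any nonrandom design differs from at least one of $+$ and $-$, which contradicts soundness for $A_\chi$. □
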